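\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eqd}{\stackrel{\mathrm{(d)}}{=}}
\newcommand{\Ssim}{\Sigma^{\Delta}}
\newcommand{\Scos}{\Sigma^{\mathrm{cos}}}

\title{A short disproof of Litvak's conjecture on Gaussian minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
    A conjecture of Litvak (2018) asserted that, among $n$ jointly Gaussian standard variables, those with the covariance of the regular simplex minimize $\mathbb{E}[\min_i |g_i|^p]$ for every $p > 0$.
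    Kunisky (2026) refuted it by showing, with interval arithmetic on a double integral, that a cosine covariance does strictly better for $n = 4$ and $p = 2$.
    We give a short proof of this theorem by hand.
    Two applications of the Cauchy--Schwarz inequality show that for $n = 4$ independent variables already do at least as well as the simplex, and the theorem then reduces to $\pi < 16/5$.
    Separately, we show that the cosine covariance does strictly better than the simplex for all $p > 0$ when $n \geq 4$ is even, and for all sufficiently large $p$ when $n \geq 5$ is odd.
\end{abstract}

\section{Introduction}

Let $\Sigma$ be an $n \times n$ correlation matrix, that is, a positive semidefinite matrix with unit diagonal.
Draw $g \sim \N(0, \Sigma)$ and set
\[
    M(\Sigma) := \min_{1 \leq i \leq n} |g_i|.
\]
We will compare three choices of $\Sigma$: the identity $I_n$ and the \emph{simplex} and \emph{cosine} covariances
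\[
    \Ssim_{ij} :=
    \begin{cases}
        1 & \text{if } i = j, \\
        -\frac{1}{n - 1} & \text{if } i \neq j,
    \end{cases}
    \qquad\qquad
    \Scos_{ij} := \cos\left(\frac{\pi(i - j)}{n}\right).
\]
Litvak proposed that the simplex makes all moments of $M(\Sigma)$ smallest.

\begin{conjecture}[Conjecture~5.1 of \cite{Lit18}]
    \label{conj:litvak}
    If $n \geq 3$ and $p > 0$, then $\EE[M(\Ssim)^p] \leq \EE[M(\Sigma)^p]$ for all $n \times n$ correlation matrices $\Sigma$.
\end{conjecture}

Kunisky \cite[Theorem~2.2]{Kun26} discovered that $\Scos$ violates this inequality when $n = 4$ and $p = 2$.
In his proof, the only earlier one we know of, the work lies in bounding $\EE[M(\Ssim)^2]$ from below.
He divides the sphere into 48 sectors, parametrizes one of them, and encloses the resulting double integral by interval arithmetic on $160{,}000$ boxes.

This note replaces all of those steps with one observation: for $n = 4$, the simplex vector splits, up to signs, into two pairs that are conditionally independent and identically distributed.
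It follows that the tails of $M(\Ssim)$ are at least those of $M(I_4)$.
After that, one tangent line estimate for each side of the inequality suffices.

\paragraph{Organization}
Section~\ref{sec:counterexample} contains the entire proof of Kunisky's counterexample (Theorem~\ref{thm:counterexample}) and uses nothing from later sections.
Section~\ref{sec:stronger} extends the counterexample to other $n$ and $p$ (Theorem~\ref{thm:stronger}).
For completeness, Section~\ref{sec:zones} records a condensed proof of the other, conditional, theorem of \cite{Kun26}.
Section~\ref{sec:discussion} discusses earlier work and the origins of the techniques.

\paragraph{Notation}
The symbol $\eqd$ means equality in law, and $\Sph^{d - 1}$ is the unit sphere of $\RR^d$.
We denote the standard Gaussian density on $\RR$ by $\varphi$ and its two-sided tail by $q(t) := 2\int_t^\infty \varphi(s)\,ds$.
Thus $\PP[M(I_n) > t] = q(t)^n$ for $t \geq 0$.

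\section{Counterexample to Conjecture~\ref{conj:litvak}}
\label{sec:counterexample}

We begin by comparing the simplex with the identity.

\begin{proposition}[Tails of $M(\Ssim)$]
    \label{prop:four}
    If $n = 4$, then $\PP[M(\Ssim) > t] \geq q(t)^4$ for all $t \geq 0$.
\end{proposition}

\begin{proof}
    Let $x, y, z$ be independent standard Gaussians and put
    \[
        (g_1, g_2, -g_3, -g_4) := \frac{1}{\sqrt{3}}\left(z + \sqrt{2}\,x,\ \ z - \sqrt{2}\,x,\ \ z + \sqrt{2}\,y,\ \ z - \sqrt{2}\,y\right).
    \]
    The $g_i$ have variance $1$ and pairwise covariance $-1/3$, so $g \sim \N(0, \Ssim)$.
    Let $A_i$ be the event that $|g_i| > t$.
    Given $z$, the pairs $(|g_1|, |g_2|)$ and $(|g_3|, |g_4|)$ are independent and identically distributed.
    By the Cauchy--Schwarz inequality,
    \begin{align*}
        \PP[A_1 \cap A_2 \cap A_3 \cap A_4] &= \EE\left[\PP[A_1 \cap A_2 \mid z]^2\right] \geq \PP[A_1 \cap A_2]^2, \\
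        \PP[A_1 \cap A_3] &= \EE\left[\PP[A_1 \mid z]^2\right] \geq q(t)^2.
    \end{align*}
    Since $(g_1, g_2) \eqd (g_1, g_3)$, we have $\PP[A_1 \cap A_2] = \PP[A_1 \cap A_3]$, and the two lines combine to give the claim.
\end{proof}

\begin{theorem}[Theorem~2.2 of \cite{Kun26}]
    \label{thm:counterexample}
    If $n = 4$, then $\EE[M(\Scos)^2] < \EE[M(\Ssim)^2]$.
    In particular, Conjecture~\ref{conj:litvak} fails at $n = 4$, $p = 2$.
\end{theorem}

\begin{proof}
    Let $L := \sqrt{\pi/2}$.
    As $2\varphi \leq 1/L$, we have $q(t) \geq 1 - t/L \geq 0$ for $t \in [0, L]$.
    Hence Proposition~\ref{prop:four} gives
    \[
        \EE[M(\Ssim)^2] = \int_0^\infty 2t\,\PP[M(\Ssim) > t]\,dt \geq \int_0^L 2t\left(1 - \frac{t}{L}\right)^4 dt = \frac{L^2}{15} = \frac{\pi}{30}.
    \]

    For the cosine covariance we use polar coordinates, as in \cite{Kun26}.
    For any $n$, the matrix $\Scos$ is the Gram matrix of the vectors $v_j := (\cos\frac{(j - 1)\pi}{n}, \sin\frac{(j - 1)\pi}{n})$.
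    So $M(\Scos)$ is distributed as the distance from $w \sim \N(0, I_2)$ to the nearest of the lines $v_j^\perp$.
    These lines cut the plane into $2n$ equal sectors, so the angle $\theta$ between $w$ and the nearest line is uniform on $[0, \frac{\pi}{2n}]$ and independent of $r := \|w\|$, and
    \begin{equation}
        \label{eq:polar}
        M(\Scos) \eqd r\sin\theta.
    \end{equation}
    Taking $n = 4$ and using $\sin\theta \leq \theta$,
    \[
        \EE[M(\Scos)^2] \leq \EE[r^2]\,\EE[\theta^2] = 2 \cdot \frac{1}{3}\left(\frac{\pi}{8}\right)^2 = \frac{\pi^2}{96}.
    \]
    Finally, $\pi^2/96 < \pi/30$ because $\pi < 16/5$.
\end{proof}

\section{Strengthened counterexample to Conjecture~\ref{conj:litvak}}
\label{sec:stronger}

With more work, the comparison with the identity handles every even $n \geq 4$ and every $p > 0$.
We first extend Proposition~\ref{prop:four}, with H\"older's inequality in place of Cauchy--Schwarz.

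\begin{proposition}[Simplex versus identity]
    \label{prop:even}
    If $n \geq 2$ is even, then $\PP[M(\Ssim) > t] \geq q(t)^n$ for all $t \geq 0$.
\end{proposition}

\begin{proof}
    Let $\psi$ be the density of $\N(0, \frac{n}{n - 1})$ and let $f(x) := \psi(x)\mathbf{1}\{|x| > t\}$.
    Conditioning $n$ independent variables of density $\psi$ to have sum zero produces a centered Gaussian vector $g$ with covariance $\frac{n}{n - 1}(I_n - \frac{1}{n}\mathbf{1}\mathbf{1}^\top) = \Ssim$.
    The density of $(g_1, \dots, g_{n - 1})$ is
    \[
        \frac{\psi(x_1) \cdots \psi(x_{n - 1})\,\psi(-x_1 - \cdots - x_{n - 1})}{\psi^{*n}(0)},
    \]
    where $*$ denotes convolution.
    Fourier inversion, valid since $f, \psi \in L^1 \cap L^2$ and $n \geq 2$, yields
    \begin{align*}
        \PP[M(\Ssim) > t] &= \frac{f^{*n}(0)}{\psi^{*n}(0)} = \frac{\int \widehat{f}^{\,n}}{\int \widehat{\psi}^{\,n}}, \\
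        q(t) = \PP[|g_1| > t] &= \frac{(f * \psi^{*(n - 1)})(0)}{\psi^{*n}(0)} = \frac{\int \widehat{f}\,\widehat{\psi}^{\,n - 1}}{\int \widehat{\psi}^{\,n}}.
    \end{align*}
    As $\widehat{\psi} > 0$, H\"older's inequality gives $q(t)^n \leq \int |\widehat{f}|^n \big/ \int \widehat{\psi}^{\,n}$.
    The function $f$ is real and even, so $\widehat{f}$ is real, and $|\widehat{f}|^n = \widehat{f}^{\,n}$ because $n$ is even.
\end{proof}

\begin{proposition}[Identity versus cosine]
    \label{prop:cos}
    If $n \geq 3$, then $\PP[M(\Scos) > t] < q(t)^n$ for all $t > 0$.
\end{proposition}

\begin{proof}
    Let $\kappa := \cot\frac{\pi}{2n}$.
    In \eqref{eq:polar}, the point $(r\cos\theta, r\sin\theta)$ has the law of a standard Gaussian vector conditioned on the wedge $\{(x, s) : x > \kappa s > 0\}$, whose probability is $\frac{1}{4n}$.
    Thus $M(\Scos)$ has density $2n\varphi(s)q(\kappa s)$ on $(0, \infty)$.
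    Since $q' = -2\varphi$,
    \[
        G(t) := q(t)^n - \PP[M(\Scos) > t] = 2n\int_t^\infty \varphi(s)D(s)\,ds,
    \]
    where $D(s) := q(s)^{n - 1} - q(\kappa s)$.
    Differentiating gives $D'(s) = 2\varphi(\kappa s)(\kappa - (n - 1)H(s))$ with
    \[
        H(s) := \left(q(s)e^{s^2/2}\right)^{n - 2} e^{(\kappa^2 + 1 - n)s^2/2}.
    \]
    The Laplace transform $q(s)e^{s^2/2} = 2\int_0^\infty e^{-su}\varphi(u)\,du$ is log-convex, and
    \[
        \kappa^2 + 1 = \frac{1}{\sin^2\frac{\pi}{2n}} > \frac{4n^2}{\pi^2} > n.
    \]
    So $\log H$ is strictly convex and tends to infinity.
    Consequently $D'$ has at most two zeros in $(0, \infty)$ and is eventually negative.

    Both $D$ and $G$ vanish at $0$ and at infinity.
    By Rolle's theorem, $D$ has at most one zero in $(0, \infty)$.
    Since $G' = -2n\varphi D$, the same theorem shows that $G$ has none.
    As $D'$ is eventually negative, $D$ and $G$ are eventually positive, so $G > 0$ throughout $(0, \infty)$.
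\end{proof}

\begin{theorem}
    \label{thm:stronger}
    If $n \geq 4$ is even, then for every $p > 0$,
    \[
        \EE[M(\Scos)^p] < \EE[M(I_n)^p] \leq \EE[M(\Ssim)^p].
    \]
    If $n \geq 5$ is odd, then $\EE[M(\Scos)^p] < \EE[M(\Ssim)^p]$ for all $p$ sufficiently large depending on $n$.
\end{theorem}

\begin{proof}
    For even $n$, integrate Propositions~\ref{prop:even} and~\ref{prop:cos} against $pt^{p - 1}\,dt$.

    Now let $n = 2k + 1 \geq 5$.
    Each of $\Scos$ and $\Ssim$ is the Gram matrix of some unit vectors $u_1, \dots, u_n \in \RR^{n - 1}$.
    Put $m(w) := \min_i |\langle w, u_i \rangle|$.
    In polar coordinates, $\EE[M(\Sigma)^p]^{1/p}$ is the $L^p$ norm of $m$ on $\Sph^{n - 2}$ times a factor depending only on $n$ and $p$.
    That norm tends to the maximum of $m$ on the sphere as $p \to \infty$, so it suffices to compare the two maxima.

    For $\Scos$, the maximum is $\sin\frac{\pi}{2n}$.
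    For $\Ssim$, the map $w \mapsto (\langle w, u_i \rangle)_{i}$ sends $\RR^{n - 1}$ onto the vectors with sum zero and multiplies squared norms by $\frac{n}{n - 1}$.
    The vector with $k + 1$ entries equal to $1$ and $k$ entries equal to $-\frac{k + 1}{k}$ has sum zero and squared norm $\frac{n(n + 1)}{n - 1}$.
    Its preimage $w$ satisfies $m(w) = 1$ and $\|w\|^2 = n + 1$.
    The maximum is therefore at least $1/\sqrt{n + 1}$, which exceeds $\frac{\pi}{2n}$ for $n \geq 5$.
\end{proof}

\section{Volumetric zone conjecture}
\label{sec:zones}

Kunisky conjectures that $M(\Scos)$ has the smallest tails among all correlation matrices, and derives this from the following unproved statement about unions of spherical zones.
For unit vectors $u = (u_1, \dots, u_n)$ in $\RR^d$, write $m_u(w) := \min_j |\langle w, u_j \rangle|$.
View the planar vectors $v = (v_1, \dots, v_n)$ of Section~\ref{sec:counterexample} as lying in $\RR^d$.

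\begin{conjecture}[Conjecture~4.1 of \cite{Kun26}]
    \label{conj:zones}
    Let $d \geq 2$ and let $w$ be uniform on $\Sph^{d - 1}$.
    Then $\PP[m_u(w) \leq s] \leq \PP[m_v(w) \leq s]$ for all $u_1, \dots, u_n \in \Sph^{d - 1}$ and $s \in [0, 1]$.
\end{conjecture}

The deduction below is Kunisky's; only the presentation is shorter.

\begin{theorem}[Theorem~4.2 of \cite{Kun26}]
    If Conjecture~\ref{conj:zones} holds, then for all $n \geq 1$, all $n \times n$ correlation matrices $\Sigma$, all $t \geq 0$, and all $p > 0$,
    \[
        \PP[M(\Scos) \geq t] \leq \PP[M(\Sigma) \geq t]
        \quad\text{and}\quad
        \EE[M(\Scos)^p] \leq \EE[M(\Sigma)^p].
    \]
\end{theorem}

\begin{proof}
    We may assume $n \geq 2$.
    Write $\Sigma$ as the Gram matrix of $u_1, \dots, u_n \in \Sph^{n - 1}$.
    A standard Gaussian vector in $\RR^n$ factors as $Rw$, with $R > 0$ independent of the uniform direction $w$.
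    Hence $M(\Sigma) \eqd R\,m_u(w)$ and $M(\Scos) \eqd R\,m_v(w)$.
    The inequality of Conjecture~\ref{conj:zones} is trivial for $s > 1$, so we may take $s = t/R$ and average over $R$ to get $\PP[M(\Scos) > t] \leq \PP[M(\Sigma) > t]$.
    Left limits in $t$ give the first claim (which is trivial at $t = 0$), and integration gives the second.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{Related work}

The closest work is \cite{Kun26}, to which we owe the matrix $\Scos$, the statement of Theorem~\ref{thm:counterexample}, and the representation \eqref{eq:polar}.
That paper also plots the tails of all three minima considered here for $n = 8$.
Our contribution to Theorem~\ref{thm:counterexample} is the lower bound for the simplex.
Section~\ref{sec:stronger} confirms Kunisky's conjectured tail inequality for $\Sigma = I_n$ with $n \geq 3$ and for $\Sigma = \Ssim$ with even $n \geq 4$.
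We prove neither that inequality for general $\Sigma$ nor Conjecture~\ref{conj:zones}.

Conditioning on a common factor and then applying a moment inequality is a classical device, used by Tong \cite{Ton70} and \v{S}id\'{a}k \cite{Sid73} for Gaussians with a common nonnegative correlation.
The simplex has negative correlations, and the point of Proposition~\ref{prop:four} is that the device still applies to pairs of coordinates after a change of signs.
The two-variable bound $\PP[A_1 \cap A_3] \geq q(t)^2$ is known for every correlation; see the remark credited to Shao in \cite[Remark~1.2]{ZMH20}.
Lower bounds for minima based on linear small-ball estimates appear in the work of Gordon, Litvak, Sch\"{u}tt, and Werner \cite{GLSW06}.

The tools of Section~\ref{sec:stronger} are also familiar.
Fourier inversion followed by H\"older's inequality is used in Ball's work on cube slicing \cite{Bal86}, and counting crossings is a standard way to order distributions \cite{KN63}.
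The argument for odd $n$ compares the widths at which two families of zones cover the sphere, the quantity in Fejes T\'{o}th's zone problem, solved by Jiang and Polyanskii \cite{JP17}.

For $n = 3$, van Handel observed that the simplex has a smaller expected minimum than the identity, and Zhong, Ma, and Hu \cite{ZMH20} computed both expectations exactly.
In that dimension $M(\Ssim) \eqd M(\Scos)$, since both come from three equally spaced lines in a plane.
Proposition~\ref{prop:cos} therefore extends van Handel's example to all tails, and shows that the parity assumption in Proposition~\ref{prop:even} cannot be dropped.

\subsection{AI assistance}

This note was written by an AI system.
None of its proofs depends on machine computation.

\end{document}
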